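# Row and Column Scales Can Replace the Matrix Sign: Muon's Rate in Near-Linear Time, and a Logarithmic Barrier for RACS

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon orthogonalizes each update with the matrix sign function. The REG optimizer of Liu et al. substitutes the much cheaper Row-and-Column-Scaling (RACS) operator $M\mapsto D_1MD_2$, but it has not been known whether such scaling can retain Muon's convergence guarantees. We introduce **MaxREG**, which divides each entry by the *maximum* of a row scale and a column scale, computed exactly in near-linear time. Consider any objective that is $L$-smooth in the spectral norm, with entrywise independent Gaussian gradient noise of arbitrary, unknown variances and expected nuclear norm at most $\nu$. A stateless form of MaxREG reaches a gradient of nuclear norm $\varepsilon$ in $O(L\Delta\nu^2\varepsilon^{-4}+rL\Delta\varepsilon^{-2})$ steps, where $r$ is the smaller matrix dimension and $\Delta$ the initial gap. The leading term is dimension-free and no larger than Muon's known bound. For exact gradients and entrywise curvature bounds, we determine the worst-case slowdown relative to Muon: it is $\Theta(r)$ for REG, $\Theta(\log r)$ for the best deterministic RACS method, and at most $2.3$ for MaxREG. Every fixed curvature bound becomes entrywise in a suitable basis, at the cost of a factor of 3.

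## 1 Introduction

Optimizers that treat weights as matrices have become serious competitors to AdamW in the training of Large Language Models. Muon (Jordan et al., 2024) replaces an $m\times n$ momentum matrix by its matrix sign, at a cost of order $mnr$, where $r=\min\{m,n\}$. In return, its known bounds on objectives that are smooth in the spectral norm improve on those of stochastic gradient descent by up to a factor of $r$ (Shen et al., 2026).

Liu et al. (2025) proposed REG on the premise that balancing rows and columns can do the same job at cost $O(mn)$. They identified the choice of $D_1,D_2$ in the RACS operator $D_1MD_2$ as the central problem. They also observed that $\ell_2$ normalization works best, although the equilibration theorem they rely on points to $\ell_1$ or $\ell_\infty$. Their convergence analysis treats a simplified variant and makes no comparison with Muon.

In this paper, we show that $m+n$ scales suffice whenever *either* the noise *or* the curvature is entrywise. The way the scales are combined matters: with exact gradients, a product loses an unbounded factor and a maximum does not.

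Our contributions are the following:

- We construct an operator that keeps every row and column in the Euclidean unit ball and retains over 94% of the first-order progress of the matrix sign, on every matrix (Theorem 1).
- We prove that it attains Muon's stochastic rate on Muon's whole function class under entrywise Gaussian noise, with no orthogonalization and no optimizer state (Theorem 2).
- We find the optimal order of complexity over all deterministic choices of nonnegative $D_1,D_2$, and locate REG, Muon and MaxREG relative to it (Theorem 3).
- We extend the guarantee for MaxREG to general curvature bounds, and to momentum, weight decay and correlated noise (Theorems 4 and 5).

## 2 Related Work

**Optimizers.** With spectral smoothness $L$ and noise variance $\sigma^2$ in the Frobenius norm, Muon needs $O(rL\Delta\sigma^2\varepsilon^{-4})$ stochastic gradients, or $O(L\Delta\varepsilon^{-2})$ exact ones (Shen et al., 2026). One-sided normalization has been analyzed as steepest descent in its own norm (Pethick et al., 2025; Xu et al., 2026). The closest positive result is the bound $O(rL_{\infty,2}\Delta\sigma^2\varepsilon^{-4})$ of Deng et al. (2026) for row normalization with $m\le n$. Its smoothness constant $L_{\infty,2}$ can equal $rL$, as it does for $f(W)=\frac12\|W_{:,1}\|_2^2$. Zhang and Lin (2026) show that row normalization *after* the matrix sign can cost a factor of $m$.

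Our lower bounds follow the resisting-oracle tradition of Cartis et al. (2010) and Drori and Shamir (2020). Like Zhang and Lin, we keep the gradient constant along the iterates. Entrywise curvature bounds go back at least to the analysis of sign descent (Bernstein et al., 2018), and entrywise updates in a rotated basis underlie SOAP (Vyas et al., 2024).

**Matrix Balancing.** Classical equilibration is multiplicative (Sinkhorn, 1964; van der Sluis, 1969), as are Adafactor (Shazeer and Stern, 2018) and SinkGD (Scetbon et al., 2025). Scetbon et al. also discuss the convex relaxation in which all row and column norms are bounded, and approach it by a primal–dual iteration. SM3 (Anil et al., 2019) combines row and column statistics by a minimum. Our operator adapts the progressive filling algorithm for max-min fairness (Bertsekas and Gallager, 1992).

The link between row and column norms and spectral geometry comes from the noncommutative Grothendieck and Khintchine inequalities (Pisier, 1978; Lust-Piquard and Pisier, 1991). We use them in the form given by Haagerup and Musat (2007).

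## 3 Algorithm

### 3.1 Motivation

We minimize a differentiable $f:\mathbb R^{m\times n}\to\mathbb R$, starting from $W_0=0$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The entrywise product is $\circ$, and $0/0=0$. A *line* is a row or a column. Define
$$\|U\|_{\rm rc}=\text{the largest }\ell_2\text{ norm of a line of }U,\qquad K(M)=\max_{\|U\|_{\rm rc}\le1}\langle M,U\rangle .$$
The norm $K$ depends only on the magnitudes $|M_{ij}|$ and is nondecreasing in each. Since $\|U\|_{\rm rc}\le\|U\|_{\rm op}$ and $\|U\|_F^2\le r\|U\|_{\rm rc}^2$,
$$\|M\|_*\le K(M)\le\sqrt r\,\|M\|_F. \tag{1}$$

A *curvature bound* is a positive definite operator $H$ on $\mathbb R^{m\times n}$. Put
$$\|U\|_H^2=\langle U,HU\rangle,\qquad L(H)=\max_{\|U\|_{\rm op}\le1}\|U\|_H^2 .$$
We call $H$ *diagonal* if $\|U\|_H^2=\sum h_{ij}U_{ij}^2$.

If the gradient is $M$ and the Hessian is bounded by $H$, a step along $U$ guarantees a decrease of $\langle M,U\rangle^2/(2\|U\|_H^2)$. For the matrix sign this is at least $\|M\|_*^2/(2L(H))$. For diagonal $H$, Lemma 1 in the appendix gives
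$$\|U\|_H^2\le L(H)\,\|U\|_{\rm rc}^2, \tag{2}$$
and concentrating $h$ on one line shows that (2) is sharp. A substitute for the matrix sign should therefore keep the ratio $\langle M,U\rangle/(\|M\|_*\|U\|_{\rm rc})$ bounded below.

This criterion singles out $p=2$. Let $M$ be the direct sum of a multiple of a $k\times k$ Hadamard matrix and a scalar. Its $\ell_2$ row normalization is exactly its matrix sign. Its $\ell_p$ row normalization has lines of length $k^{1/2-1/p}$ in one block and $1$ in the other. Shrinking the block of $M$ that receives the longer lines drives the ratio to $k^{-|1/2-1/p|}$.

The criterion also requires control of rows and columns simultaneously, which the following operator provides.

**Max-normalization.** Fix a floor $\theta\ge0$. Start with all row scales $a_i$ and column scales $b_j$ equal to zero. Lower a level $s>0$ continuously from $\infty$ to $\theta$, and watch the matrix with entries $M_{ij}/\max\{a_i,b_j,s\}$. When a line first reaches $\ell_2$ norm 1, *freeze* it by setting its scale to the current $s$. Its entries never change again. The output is
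$$N_\theta(M)_{ij}=\frac{M_{ij}}{\tau_{ij}},\qquad \tau_{ij}=\max\{a_i,b_j,\theta\}. \tag{3}$$
The scales depend only on the magnitudes $|M_{ij}|$.

**Theorem 1.** *Let $c_0=2\sqrt2/3\approx0.943$. For every $M\in\mathbb R^{m\times n}$:*

*(a) $\|N_\theta(M)\|_{\rm rc}\le1$, and $N_\theta(M)$ can be computed in $O(mn+(m+n)\log(m+n))$ operations with $O(m+n)$ extra memory.*

*(b) $\langle M,N_0(M)\rangle\ge c_0K(M)\ge c_0\|M\|_*$, and the constant is sharp.*

*Proof.* (a) The norm bound holds by construction. For each unfrozen line, store the sum $c$ of the squared output entries already fixed, and the sum $q$ of $M_{ij}^2$ over its other entries. Its squared norm at level $s$ is $c+q/s^2$. Lines with $q=0$ no longer affect the output. Among the others, the next to freeze has the largest value of $\sqrt{q/(1-c)}$.

Keep these values in one heap for rows and one for columns. Freezing a row costs $O(\log m)$ for its removal and $O(n)$ to rebuild the column heap. Columns are symmetric.

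(b) Write $N=N_0(M)$. Every line with a positive scale has norm 1, so
$$\sum_i a_i+\sum_j b_j=\sum_{ij}(a_i+b_j)N_{ij}^2. \tag{4}$$
On the support of $M$ we have $\tau_{ij}>0$. There, put $w_{ij}=M_{ij}N_{ij}$ and $z_{ij}=(a_i+b_j)/\tau_{ij}\in[1,2]$. For $\|U\|_{\rm rc}\le1$, Cauchy–Schwarz and (4) give
$$\langle M,U\rangle^2\le\sum\frac{M_{ij}^2}{a_i+b_j}\sum(a_i+b_j)U_{ij}^2\le\Big(\sum\frac{w_{ij}}{z_{ij}}\Big)\Big(\sum w_{ij}z_{ij}\Big).$$
Since $xy\le(2x+y)^2/8$, and $2/z+z\le3$ on $[1,2]$, the right side is at most $\frac98\langle M,N\rangle^2$.

For $M=\begin{pmatrix}\sqrt2&1\\1&0\end{pmatrix}$ we have $N=M/\sqrt3$ and $\|M\|_*=\sqrt6$, which gives equality. ∎

### 3.2 Enhancements for Stochastic Training

Under general curvature the update is charged for its spectral norm, which can be as large as $\sqrt r$. Noise in the gradient randomizes the signs of the entries and removes most of this cost. Two devices let us exploit this.

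**Floor.** A positive $\theta$ plays the role of the stabilizing constant in Adam. It prevents a weak, noiseless part of the gradient from being inflated to full size.

**Dithering.** Even with independent random signs, a matrix with $\|U\|_{\rm rc}\le1$ can have expected spectral norm of order $(\log r)^{1/4}$ (Seginer, 2000). We multiply the update entrywise by a matrix $\Omega_k$ of independent uniform variables on $[0,2]$. This preserves the mean and permits an integration by parts that avoids the logarithm.

### 3.3 The Final Optimizer

Given stochastic gradients $G_k$ and $M_0=G_0$, MaxREG iterates
$$\begin{aligned}M_{k+1}&=\mu M_k+(1-\mu)G_k,\\ W_{k+1}&=W_k-\alpha\big(\Omega_k\circ N_\theta(M_{k+1})+\lambda W_k\big).\end{aligned} \tag{5}$$
*Plain MaxREG* means $\theta=0$ and no dithering, so that all entries of $\Omega_k$ equal 1.

## 4 Theoretical Convergence Analysis

All proofs for this section are in Appendix A. The main theorem asks no more of the objective than the standard analysis of Muon does.

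**Assumption 1 (Spectral smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Entrywise noise).** $G_k=\nabla f(W_k)+S_k\circ\Gamma_k$. Here $S_k$ is any random nonnegative matrix, which may depend on the past. The matrix $\Gamma_k$ has independent standard Gaussian entries and is independent of $S_k$ and the past. Moreover, $\mathbb E[\|S_k\circ\Gamma_k\|_*\mid\text{past}]\le\nu$.

**Theorem 2 (Muon's rate without orthogonalization).** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le\nu$. Run (5) with dithering, $\mu=\lambda=0$, and*
$$\theta=\frac\nu r,\qquad \alpha=\min\Big\{\frac{\varepsilon^2}{400L\nu},\ \frac{\nu}{5rL}\Big\}.$$
*Then $\frac1T\sum_{k<T}\mathbb E\|\nabla f(W_k)\|_*\le\varepsilon$ whenever*
$$T\ge\max\Big\{80000\,\frac{L\Delta\nu^2}{\varepsilon^4},\ 1000\,\frac{rL\Delta}{\varepsilon^2}\Big\}.$$

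If the noise has Frobenius variance at most $\sigma^2$, we may take $\nu=\sqrt r\sigma$. For $\varepsilon\le\sigma$ the complexity is then $O(rL\Delta\sigma^2\varepsilon^{-4})$, which is Muon's bound. In terms of $L$, the bounds for stochastic gradient descent and row normalization cited above carry $r^2$ in place of $r$.

The algorithm never sees $S_k$. Because $S_k$ may be random, Assumption 2 includes Laplace and Student noise, even with infinite variance. It also covers noise $A\Gamma_kB$ with a fixed Kronecker covariance, after rotating to the singular bases of $A$ and $B$.

We next turn to exact gradients, where we can prove matching lower bounds. Let $\mathcal F(H,\Delta)$ be the set of functions with
$$\|\nabla f(X)-\nabla f(Y)\|_{H^{-1}}\le\|X-Y\|_H,\qquad f(0)-\inf f\le\Delta .$$
They satisfy Assumption 1 with $L=L(H)$. Put $Q=L(H)\Delta/\varepsilon^2$.

In Theorems 3 and 4, methods are deterministic and use no weight decay. They observe $f$ and $\nabla f$ at the iterates and may know $H$, $\Delta$ and $\varepsilon$. The *complexity* of a method is the supremum over $f\in\mathcal F(H,\Delta)$ of the first $k$ with $\|\nabla f(W_k)\|_*<\varepsilon$.

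A *RACS method* takes steps $W_k-W_{k+1}=D_1MD_2$, where $M$ is a nonnegative combination of the gradients seen so far. The nonnegative diagonal matrices $D_1,D_2$ may depend on the entire history.

**Theorem 3 (The price of RACS).** *Let $r\ge4$ and $Q\ge64$.*

*(a) For every $H$, tuned Muon has complexity at most $2Q$. With any momentum and any nonnegative step sizes, its complexity is at least $Q-\frac12$.*

*(b) For every diagonal $H$, plain MaxREG with $\mu=0$ and $\alpha=c_0\varepsilon/L(H)$ has complexity at most $\frac94Q$.*

*(c) For every diagonal $H$, some RACS method has complexity at most $\frac92Q\ln(4r)$. For some diagonal $H$, every RACS method has complexity at least $Q\ln r/2000$.*

*(d) For every $H$, tuned REG with $p=2$ has complexity at most $2rQ$. For some diagonal $H$, REG has complexity at least $rQ/432$. This lower bound holds for every $p\in[1,\infty]$, every number of alternating normalization passes, and all momentum parameters and nonnegative step sizes. It also holds for gradient descent, sign descent and Adam.*

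Parts (a) and (b) compare MaxREG with the true complexity of Muon, separately for each diagonal $H$. The ratio is below $2.3$.

Part (c) settles the choice of $D_1,D_2$ up to a constant factor in this model. The optimal method in the proof does not equalize line norms. It discards the lines whose max-normalization scale exceeds a threshold, and scales the rest uniformly.

The next theorem shows that a diagonal $H$ is only a choice of basis, and that the choice matters.

**Theorem 4 (The role of the basis).**

*(a) For every $H$ there are orthogonal matrices $P,R$ and a diagonal $H'$ with $L(H')\le3L(H)$, such that $W\mapsto f(PWR^\top)$ belongs to $\mathcal F(H',\Delta)$ for every $f\in\mathcal F(H,\Delta)$. In this fixed basis, plain MaxREG has complexity at most $\frac{27}4Q$.*

*(b) Let $r\ge4$ and $Q\ge64$. Consider methods whose step is $\Lambda\circ M$, with $\Lambda$ entrywise nonnegative and $M$ a nonnegative combination of past gradients. For some $H$, every such method has complexity at least $rQ/128$.*

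Finally, we treat momentum and weight decay together, with arbitrarily correlated noise.

**Theorem 5 (Momentum and weight decay).** *Let $f\in\mathcal F(H,\Delta)$ with $H$ diagonal and $L=L(H)$. Suppose that, given the past, $G_k$ is unbiased and has Frobenius variance at most $\sigma^2$. For $0\le\mu<1$ and $0\le\alpha\lambda\le1$, plain MaxREG satisfies*
$$\frac1T\sum_{k<T}\mathbb E\big[c_0\|\nabla f(W_k)\|_*+\lambda\langle\nabla f(W_k),W_k\rangle\big]\le\frac{\Delta}{\alpha T}+\frac{4L\alpha}{1-\mu}+2\sqrt r\,\sigma\Big(\sqrt{1-\mu}+\frac1{(1-\mu)T}\Big).$$

For $\lambda=0$ this is the bound of Shen et al. (2026) for Muon, up to absolute constants. For $\lambda>0$, the bracket on the left equals
$$\lambda\max_{\|X\|_{\rm op}\le c_0/\lambda}\langle\nabla f(W_k),W_k-X\rangle .$$
For convex $f$, it therefore controls the excess loss over the best matrix in that spectral ball.

## 5 Conclusion

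Row and column scales can deliver Muon's guarantees when either the noise or the curvature is entrywise. Combining them by a maximum costs a constant factor, while the RACS product costs a logarithmic factor with exact gradients. Under a fixed curvature bound, the remaining advantage of the matrix sign is that it does not need to know the basis.

## Limitations

This work is theoretical and reports no experiments. Progressive filling is sequential, so its operation count need not translate into speed on accelerators. Theorem 2 requires an upper bound $\nu$, and matches Muon only when its first term dominates. The basis in Theorem 4 depends on $H$, and applying it costs matrix products unless it is absorbed into the parameterization. The lower bounds concern deterministic methods with nonnegative scalings and no weight decay. Constants are not optimized, so the logarithmic separation is an asymptotic statement.

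## A Additional Proofs

Throughout, $E_{ij}$ denotes a matrix unit.

### A.1 Line Norms and the Spectral Norm

**Lemma 1.** *Let $H$ be a symmetric operator, not necessarily positive, with $\langle V,HV\rangle\le L\|V\|_{\rm op}^2$ for all $V$, where $L\ge0$. If $\|U\|_{\rm rc}\le1$, then $\sum U_{ij}^2\langle E_{ij},HE_{ij}\rangle\le L$.*

*Proof.* The matrix $(U_{ij}^2)$ is nonnegative with line sums at most 1. By integrality of the bipartite matching polytope, it is a convex combination of partial permutation matrices. It therefore suffices to treat one such matrix $\Pi$. Let $V$ be $\Pi$ with independent uniform signs. Then $\|V\|_{\rm op}\le1$, and
$$\sum\Pi_{ij}\langle E_{ij},HE_{ij}\rangle=\mathbb E\langle V,HV\rangle\le L. \qquad ∎$$

The next lemma and its truncation argument are due to Haagerup and Musat (2007). We include the proof for real matrices.

**Lemma 2.** *Let finitely many matrices $U_s$ satisfy $\sum U_sU_s^\top\preceq I$ and $\sum U_s^\top U_s\preceq I$. Let $\zeta_s$ be independent uniform signs. There is a matrix $Y=Y(\zeta)$ with $\|Y\|_{\rm op}\le\sqrt3$ and $\mathbb E[\zeta_sY]=U_s$ for all $s$. Consequently, for a matrix $\zeta$ of independent uniform signs,*
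$$K(M)\le\sqrt3\,\mathbb E\|\zeta\circ M\|_*. \tag{6}$$

*Proof.* Let $X=\sum\zeta_sU_s$ and $P_{st}=U_sU_t^\top$. Since $(P+P^\top)^2\preceq2(PP^\top+P^\top P)$,
$$\mathbb E(XX^\top)^2=\Big(\sum_sP_{ss}\Big)^2+\sum_{s<t}(P_{st}+P_{st}^\top)^2\preceq I+2\sum_{s,t}U_sU_t^\top U_tU_s^\top\preceq3I .$$
Let $Y_1$ be $X$ with its singular values capped at $c=\sqrt3/2$, and let $Z=X-Y_1$. From $(x-c)_+\le x^2/(4c)$ we get $\mathbb EZZ^\top\preceq I/4$. Symmetrically, $\mathbb EZ^\top Z\preceq I/4$.

By Bessel's inequality, the matrices $2\mathbb E[\zeta_sZ]=2(U_s-\mathbb E[\zeta_sY_1])$ again satisfy the hypothesis. Repeating the construction gives $Y=Y_1+Y_2/2+Y_3/4+\cdots$, which has the required coefficients and norm at most $2c$.

For (6), apply this to the family $U_{ij}E_{ij}$ with $\|U\|_{\rm rc}\le1$. Then $\langle M,U\rangle=\mathbb E\langle\zeta\circ M,Y\rangle\le\sqrt3\,\mathbb E\|\zeta\circ M\|_*$. ∎

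### A.2 Proof of Theorem 2

We condition on the magnitudes of the stochastic gradient. This fixes the scales and leaves the signs independent. Lemma 3 controls the resulting fluctuation, and Lemmas 4 and 5 control the mean.

**Lemma 3.** *Let Assumption 1 hold and let $\|U\|_{\rm rc}\le1$. Let $Y$ have independent entries, each the product of a random sign, possibly biased, and an independent uniform variable on $[0,2]$. With $X=U\circ(Y-\mathbb EY)$,*
$$\mathbb Ef(W-\alpha X)\le f(W)+2L\alpha^2 .$$

*Proof.* Mollification preserves the Lipschitz bound on $\nabla f$ and converges locally uniformly. Since $X$ is bounded, we may assume that $f$ is smooth.

An entry $Y_{ij}$ with mean $y\in[-1,1]$ has density $p=(1+y)/4$ on $(0,2)$ and $p=(1-y)/4$ on $(-2,0)$. Its Stein kernel (Stein, 1986) is
$$\kappa_{ij}(x)=(2-|x|)\big(1+|x|/2-y\operatorname{sgn}x\big)\in[0,4].$$
Indeed, $\kappa_{ij}p$ has equal one-sided limits at $0$, vanishes at $\pm2$, and has derivative $-(x-y)p$. Integration by parts therefore gives, for smooth $\psi$,
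$$\mathbb E[(Y_{ij}-y)\psi(Y_{ij})]=\mathbb E[\kappa_{ij}(Y_{ij})\psi'(Y_{ij})].$$
Applying this to each entry, we obtain for $t\in[0,1]$
$$\frac d{dt}\mathbb Ef(W-t\alpha X)=t\alpha^2\,\mathbb E\sum_{ij}U_{ij}^2\,\kappa_{ij}(Y_{ij})\,\frac{\partial^2f}{\partial W_{ij}^2}(W-t\alpha X)\le4L\alpha^2t .$$
The inequality is Lemma 1, applied for each outcome to the Hessian and to the matrix with entries $U_{ij}\sqrt{\kappa_{ij}(Y_{ij})}/2$. Integrate over $t$. ∎

**Lemma 4.** *Let $\theta>0$, and let $\tau$ be given by (3) for a matrix $G$.*

*(a) For every matrix $Y$, $\ \sum Y_{ij}^2/\tau_{ij}\ge K(Y)^2/(2K(G)+r\theta)$.*

*(b) With the other entries fixed, $\tau_{ij}$ is nondecreasing in $|G_{ij}|$.*

*Proof.* (a) Identity (4) also holds for $N=N_\theta(G)$. Hence
$$\sum a_i+\sum b_j\le2\sum\tau_{ij}N_{ij}^2=2\langle G,N\rangle\le2K(G).$$
For $\|U\|_{\rm rc}\le1$, it follows that $\sum\tau_{ij}U_{ij}^2\le\sum a_i+\sum b_j+r\theta\le2K(G)+r\theta$. Now apply Cauchy–Schwarz to $\langle Y,U\rangle$.

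(b) Suppose that increasing $|G_{ij}|$ lowers $\tau_{ij}$ from $s$ to $s'<s$. Then $s>\theta$, so in the first run row $i$ or column $j$ freezes at level $s$. In neither run does either of these lines freeze above $s$. The entry affects only these two lines, so the runs agree on all other entries down to level $s$. The line that freezes there in the first run thus has norm at least 1 in the second run as well. It must freeze, which contradicts $s'<s$. ∎

**Lemma 5.** *Let $G\sim\mathcal N(g,s^2)$ be a scalar and let $A=|G|$. There is a nondecreasing function $\xi\ge0$ with $\mathbb E[G\mid A]=g\,\xi(A)$ and*
$$\mathbb E\xi=1,\qquad\mathbb E\xi^2\le5,\qquad\mathbb E\sqrt\xi\ge1/\sqrt5 .$$

*Proof.* If $g=0$ or $s=0$, take $\xi=1$. Otherwise the likelihood ratio of the two signs is $e^{2gA/s^2}$, so $\xi(A)=(A/g)\tanh(gA/s^2)$. This function is nonnegative and nondecreasing. Its mean is 1 because $\mathbb EG=g$.

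Put $x=g^2/s^2$. If $x\ge1/4$, then $\xi\le A/|g|$ gives $\mathbb E\xi^2\le1+1/x\le5$. If $x<1/4$, then $\xi\le A^2/s^2$ gives $\mathbb E\xi^2\le3+6x+x^2<5$. Finally, Hölder's inequality gives $1=\mathbb E\xi\le(\mathbb E\sqrt\xi)^{2/3}(\mathbb E\xi^2)^{1/3}$. ∎

*Proof of Theorem 2.* In Steps 1–3 we condition on the past, drop the index $k$, and write $g=\nabla f(W)$.

**Step 1. The fluctuation.** Given $S$ and all magnitudes $|G_{ij}|$, the scales $\tau_{ij}$ are fixed and the signs of the $G_{ij}$ are independent. By Lemma 5, the conditional mean of $\Omega\circ N_\theta(G)$ is the matrix $B$ with
$$B_{ij}=g_{ij}\xi_{ij}/\tau_{ij}.$$
Apply Lemma 3 conditionally, at the point $W-\alpha B$, with $U_{ij}=|N_\theta(G)_{ij}|$. Then use the descent inequality and $\|B\|_{\rm op}\le\|B\|_F$. This gives
$$\mathbb Ef(W_{k+1})\le f(W)-\alpha D+\frac{L\alpha^2}2\,\mathbb E\|B\|_F^2+2L\alpha^2,\qquad D:=\sum_{ij}g_{ij}^2\,\mathbb E\frac{\xi_{ij}}{\tau_{ij}}. \tag{7}$$

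**Step 2. The curvature cost of the mean.** Condition on $S$ and on all entries of $G$ other than $G_{ij}$. As functions of $|G_{ij}|$, $\xi_{ij}$ is nondecreasing and $1/\tau_{ij}$ is nonincreasing, by Lemma 4(b). Their covariance is therefore nonpositive under the probability measure with density $\xi_{ij}$. That is,
$$\mathbb E[\xi_{ij}^2/\tau_{ij}]\le\mathbb E[\xi_{ij}^2]\,\mathbb E[\xi_{ij}/\tau_{ij}]\le5\,\mathbb E[\xi_{ij}/\tau_{ij}].$$
Removing this conditioning and using $\tau_{ij}\ge\theta$, we get $\mathbb E\|B\|_F^2\le5D/\theta$. Since $\alpha\le\theta/(5L)$, inequality (7) becomes
$$\mathbb Ef(W_{k+1})\le f(W)-\alpha D/2+2L\alpha^2. \tag{8}$$

**Step 3. The drift.** Let $Y_{ij}=|g_{ij}|\sqrt{\xi_{ij}}$. Lemma 4(a) and Cauchy–Schwarz give
$$D\ge\mathbb E\frac{K(Y)^2}{2K(G)+\nu}\ge\frac{(\mathbb EK(Y))^2}{2\,\mathbb EK(G)+\nu}.$$
By convexity and monotonicity of $K$, and by Lemma 5, $\mathbb EK(Y)\ge K(\mathbb EY)\ge K(g)/\sqrt5$.

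Given its magnitudes, $S\circ\Gamma$ has independent uniform signs. So (6) gives $\mathbb EK(G)\le K(g)+\sqrt3\nu$. As $2\sqrt3+1<5$, we conclude from (1) that
$$D\ge\tfrac1{25}\,\varphi(K(g))\ge\tfrac1{25}\,\varphi(\|g\|_*),\qquad\varphi(x):=\frac{x^2}{x+\nu}.$$

**Step 4. Summation.** The function $\varphi$ is convex and strictly increasing on $[0,\infty)$. Summing (8) over $k<T$ and applying Jensen's inequality,
$$\varphi\Big(\frac1T\sum_{k<T}\mathbb E\|\nabla f(W_k)\|_*\Big)\le\frac{50\Delta}{\alpha T}+100L\alpha\le\frac{\varepsilon^2}{4\nu}+\frac{\varepsilon^2}{4\nu}\le\varphi(\varepsilon). \qquad ∎$$

### A.3 A Resisting Oracle

**Lemma 6.** *Let $\|M\|_*\ge\rho>0$ and $\gamma>0$. Consider a deterministic method. Suppose that, as long as every gradient it has received equals $(\varepsilon/\rho)M$, its steps $d_k=W_k-W_{k+1}$ satisfy*
$$0\le\langle M,d_k\rangle\le\sqrt\gamma\,\|d_k\|_H,\qquad\langle d_k,Hd_l\rangle\ge0 .$$
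*Then its complexity is at least*
$$\frac1\gamma\Big(\frac{\rho^2Q}{L(H)}-\frac12\|M\|_{H^{-1}}^2\Big). \tag{9}$$

*Proof.* Rescaling $M$, $\rho$ and $\sqrt\gamma$ together leaves (9) unchanged. So assume $\rho=\varepsilon$, in which case $\rho^2Q/L(H)=\Delta$. We may assume that (9) is nonnegative. Let $T$ be its integer part.

Answer the queries $W_0,\dots,W_T$ with the gradient $M$ and the values
$$f_0=0,\qquad f_{k+1}=f_k-\big(\langle M,d_k\rangle-\tfrac14\|d_k\|_H^2\big)_+ .$$
Each decrease is at most $\gamma$. The numbers $e_k=f_k-\langle M,W_k\rangle$ satisfy $0\le e_{k+1}-e_k\le\frac14\|d_k\|_H^2$. Since $\langle d_k,Hd_l\rangle\ge0$,
$$|e_j-e_k|\le\tfrac14\|W_j-W_k\|_H^2. \tag{10}$$

It remains to interpolate these answers. Define
$$q_k^\pm(X)=e_k+\langle M,X\rangle\pm\tfrac12\|X-W_k\|_H^2 .$$
Let $\Phi$ be the convex envelope of $\min_kq_k^++\frac12\|\cdot\|_H^2$, and let $f=\Phi-\frac12\|\cdot\|_H^2$.

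In the inner product given by $H$, the conjugate of $\Phi$ is a maximum of $\frac12$-strongly convex quadratics. So $\Phi$ is convex with a 2-Lipschitz gradient. By cocoercivity, $f$ has a 1-Lipschitz gradient in that inner product, which is the smoothness required in $\mathcal F(H,\Delta)$.

By (10), $q_j^-\le q_k^+$ for all $j,k$. Since $q_j^-+\frac12\|\cdot\|_H^2$ is affine, we get $q_j^-\le f\le q_j^+$. Hence $f(W_j)=f_j$ and $\nabla f(W_j)=M$.

Finally, $q_k^+\ge f_k-\frac12\|M\|_{H^{-1}}^2\ge-\Delta$ for $k\le T$. The convex function $\frac12\|\cdot\|_H^2-\Delta$ thus lies below $\Phi$, so $f\ge-\Delta$. Therefore $f\in\mathcal F(H,\Delta)$, and none of $W_0,\dots,W_T$ meets the stopping criterion. ∎

### A.4 Proof of Theorem 3

Write $L=L(H)$. For the upper bounds, let $G=\nabla f(W)$ with $\|G\|_*\ge\varepsilon$. We use
$$f(W-\alpha U)\le f(W)-\alpha\langle G,U\rangle+\tfrac12\alpha^2\|U\|_H^2. \tag{11}$$
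If $\langle G,U\rangle\ge c\varepsilon$ and $\|U\|_H^2\le\beta L$, the step size $c\varepsilon/(\beta L)$ decreases $f$ by at least $c^2\varepsilon^2/(2\beta L)$. The complexity is then at most $2\beta Q/c^2$.

**Upper bounds in (a), (b) and (d).** For the matrix sign, $c=\beta=1$. For $N_0$, Theorem 1 and (2) give $c=c_0$ and $\beta=1$. REG with $p=2$ normalizes the $r$ rows if $m\le n$, and the $r$ columns otherwise. The sum of their lengths is at least $\|G\|_*$, and $\|U\|_{\rm op}^2\le\|U\|_F^2\le r$. So $c=1$ and $\beta=r$.

**Lower bound in (a).** Choose $U_0$ with $\|U_0\|_{\rm op}=1$ and $\|U_0\|_H^2=L$, and let $M=HU_0$. Then $\|M\|_*\ge L$ and $\|M\|_{H^{-1}}^2=L$. Under a constant gradient, Muon's steps are nonnegative multiples of the sign of $M$. Lemma 6 applies with $\rho=\gamma=L$ and gives $Q-\frac12$.

**Upper bound in (c).** Let $N=N_0(G)$ have scales $a_i,b_j$, and let
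$$V=\langle G,N\rangle=\sum\tau_{ij}N_{ij}^2\ge c_0\varepsilon .$$
The line with the largest scale has norm 1, so $\tau_{ij}\le V$ for all $i,j$. Hence $\|G\|_F^2=\sum\tau_{ij}^2N_{ij}^2\le V^2$. For $s>0$, define the RACS matrix
$$U^{(s)}=s^{-1}\operatorname{diag}(\mathbf 1[a_i\le s])\;G\;\operatorname{diag}(\mathbf 1[b_j\le s]).$$
Its entries are $\mathbf 1[\tau_{ij}\le s]\,G_{ij}/s$.

Put $\ell=\ln(4r)$, and draw $s$ from the density $1/(\ell s)$ on $[V/r,4V]$. Using $\tau^2/\max\{\tau,x\}\ge\tau-x/4$ and $\|N\|_F^2\le r$,
$$\ell\,\mathbb E\langle G,U^{(s)}\rangle=\sum_{ij}\frac{G_{ij}^2}{\max\{\tau_{ij},V/r\}}-\frac{\|G\|_F^2}{4V}\ge V-\frac V4-\frac V4=\frac V2 .$$
On the support of $G$,
$$\ell\,\mathbb E\big(U_{ij}^{(s)}\big)^2\le G_{ij}^2\int_{\tau_{ij}}^\infty s^{-3}\,ds=\tfrac12N_{ij}^2 .$$
So (2) gives $\ell\,\mathbb E\|U^{(s)}\|_H^2\le L/2$.

With $\alpha=V/L$, the decrease guaranteed by (11) has mean at least $V^2/(4\ell L)\ge2\varepsilon^2/(9\ell L)$. A method that knows $H$ can choose a level $s$ achieving at least this amount. Its complexity is at most $\frac92\ell Q$.

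**Lower bound in (c).** Let $u_i=1/i$ for $i\le r$ and $u_i=0$ otherwise. Let $h_{ij}=u_i+u_j$, which is positive because $\min\{i,j\}\le r$. Then $L\le2\sum_{i\le r}1/i$.

Let $M$ be supported on $i,j\le r$, with
$$M_{ij}^2=\frac1{ij(i+j)}$$
and signs chosen below. Put
$$Z=\|M\|_{H^{-1}}^2=\sum_{i,j\le r}\frac1{(i+j)^2}\ge\sum_{k\le r}\frac k{(k+1)^2}\ge\frac14\sum_{k\le r}\frac1k .$$
In particular, $L\le8Z$ and $Z\ge\frac14\ln r$.

The matrix $U_{ij}=M_{ij}/h_{ij}$ satisfies $U_{ij}^2=ij/(i+j)^3\le\min\{i,j\}/(i+j)^2$ on its support. Since $\sum_{j\ge1}(i+j)^{-2}\le1/i$, we have $\|U\|_{\rm rc}\le1$. Thus $K(M)\ge\langle M,U\rangle=Z$. By (6), the signs can be chosen so that $\|M\|_*\ge\rho:=Z/\sqrt3$.

Under a constant gradient proportional to $M$, every RACS step can be written as $d_{ij}=(ix_i)\,M_{ij}\,(jy_j)$ with nonnegative $x,y\in\mathbb R^r$. Direct substitution gives
$$\|d\|_H^2=\|x\|_2^2\,\|y\|_2^2,\qquad\langle M,d\rangle=\sum_{i,j\le r}\frac{x_iy_j}{i+j}\le\pi\|x\|_2\|y\|_2 ,$$
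where the last step is Hilbert's inequality. All steps agree in sign with $M$ entrywise, so their $H$-inner products are nonnegative. Lemma 6 with $\gamma=\pi^2$ gives a complexity of at least
$$\frac1{\pi^2}\Big(\frac{ZQ}{24}-\frac Z2\Big)\ge\frac{ZQ}{48\pi^2}\ge\frac{Q\ln r}{2000}.$$

**Lower bound in (d).** Let $k=\lfloor(r-1)/2\rfloor\ge r/4$. Let $M$ be the direct sum of $I_k$, a $1\times k$ block of ones and a $k\times1$ block of ones, padded with zeros. Put $h_{ij}=k$ on the two blocks of ones and $h_{ij}=1$ elsewhere. Then
$$L\le r+2k\le6k,\qquad\|M\|_*\ge\rho:=k,\qquad\|M\|_{H^{-1}}^2=k+2\le3k .$$

Any nonempty sequence of $\ell_p$ row and column normalizations turns $M$ into a matrix $U$ with the same support and entries in $[0,1]$. If the last pass normalizes rows, the $k\times1$ block of $U$ consists of ones. Otherwise the $1\times k$ block does. For gradient descent, sign descent and Adam, take $U=M$.

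In every case the steps are nonnegative multiples of such a matrix $U$, and $\langle M,U\rangle\le3k\le3\|U\|_H$. Lemma 6 with $\gamma=9$ gives
$$\frac19\Big(\frac{kQ}6-\frac{3k}2\Big)\ge\frac{kQ}{108}\ge\frac{rQ}{432}. \qquad ∎$$

### A.5 Proof of Theorem 4

(a) This step is a real form of the noncommutative little Grothendieck inequality. Consider the semidefinite program
$$\min\big\{\operatorname{tr}A+\operatorname{tr}B:\ A,B\succeq0,\ \ \|U\|_H^2\le\langle U,AU+UB\rangle\ \text{ for all }U\big\}.$$
It is strictly feasible and has compact sublevel sets. So the minimum is attained and equals the dual value.

Write the dual variable as a sum of rank-one operators. The dual value is then the supremum of $\sum\|U_s\|_H^2$ over families with $\sum U_sU_s^\top\preceq I$ and $\sum U_s^\top U_s\preceq I$. With $Y$ from Lemma 2, Bessel's inequality gives
$$\sum_s\|U_s\|_H^2\le\mathbb E\|Y\|_H^2\le3L(H).$$

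Diagonalize an optimal pair as $A=P\operatorname{diag}(u)P^\top$ and $B=R\operatorname{diag}(v)R^\top$, and set $h'_{ij}=u_i+v_j$. Then $\|PUR^\top\|_H\le\|U\|_{H'}$ for all $U$, which gives the claimed membership in $\mathcal F(H',\Delta)$. Also $L(H')\le\sum u_i+\sum v_j\le3L(H)$. Rotations preserve the nuclear norm, so the proof of Theorem 3(b) gives the bound $\frac{27}4Q$.

(b) Let $k\in(r/2,r]$ be a power of two, so that $k\ge4$. Let $J$ be the $k\times k$ matrix of ones and $F$ a $k\times k$ Hadamard matrix, both padded with zeros. Take
$$M=J+F,\qquad\|U\|_H^2=\frac{\langle J,U\rangle^2}{k^2}+\frac{\|U\|_F^2}r .$$
Then $L(H)\le2$ and $\|M\|_{H^{-1}}^2\le r\|M\|_F^2\le8k^3$. Also $\|M\|_*\ge k^{3/2}-k\ge\rho:=k^{3/2}/2$.

Entrywise, $0\le M\le2J$. Under a constant gradient all steps are therefore entrywise nonnegative. They have nonnegative $H$-inner products and satisfy $\langle M,d\rangle\le2\langle J,d\rangle\le2k\|d\|_H$. Lemma 6 with $\gamma=4k^2$ gives $k(Q/32-1)\ge rQ/128$. ∎

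### A.6 Proof of Theorem 5

We apply the momentum argument of Cutkosky and Mehta (2020) in the norm $K$. By induction, $\lambda\|W_k\|_{\rm rc}\le1$, so $\|W_{k+1}-W_k\|_{\rm rc}\le2\alpha$.

Put $g_k=\nabla f(W_k)$. Inequality (2) and its dual form $K(\cdot)\le\sqrt L\,\|\cdot\|_{H^{-1}}$ give
$$\|W_{k+1}-W_k\|_H^2\le4L\alpha^2,\qquad K(g_{k+1}-g_k)\le2L\alpha .$$
Let $R_k=M_{k+1}-g_k$. By Theorem 1,
$$\langle g_k,N_0(M_{k+1})\rangle\ge c_0K(M_{k+1})-K(R_k)\ge c_0\|g_k\|_*-2K(R_k).$$
Hence (11) yields
$$f(W_{k+1})\le f(W_k)-\alpha\big(c_0\|g_k\|_*+\lambda\langle g_k,W_k\rangle\big)+2\alpha K(R_k)+2L\alpha^2. \tag{12}$$

With $Z_k=G_k-g_k$, unrolling the momentum gives
$$R_k=\mu^kZ_0+(1-\mu)\sum_{l=1}^k\mu^{k-l}Z_l+\sum_{l=1}^k\mu^{k-l+1}(g_{l-1}-g_l).$$
The $Z_l$ are martingale differences, so (1) implies
$$\mathbb EK(R_k)\le\sqrt r\,\sigma\big(\mu^k+\sqrt{1-\mu}\big)+\frac{2L\alpha\mu}{1-\mu}.$$
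Take expectations in (12), sum over $k<T$, and divide by $\alpha T$. The claim follows from $2+4\mu/(1-\mu)\le4/(1-\mu)$. ∎
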